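\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A Camion--Hoffman theorem for tensors and the number of eigenvalue exclusion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The smallest eigenvalue inclusion set that can be formed from the diagonal entries of a complex tensor and the moduli of its other entries is described exactly. Its complement is a disjoint union of finitely many exclusion sets, each defined by finitely many scaled dominance conditions. This follows from a necessary and sufficient condition for all tensors with given moduli to have nonzero determinant, which extends the Camion--Hoffman theorem from matrices to every order. It is then shown that a tensor of order $m\ge2$ and dimension $n\ge2$ has at most $640\nu^2$ nonempty exclusion sets, where $\nu=n(m-1)^{n-1}$ is its number of eigenvalues. In particular, at most $640n^2$ of the $n!$ permutations in the Levinger--Varga theorem contribute for any given matrix. The bound is sharp up to a constant factor for matrices, and up to a factor $O(n^3)$ for each fixed $m\geq3$.
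\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $m,n\ge2$, $d=m-1$ and $N=\{1,\ldots,n\}$. The space of complex tensors of order $m$ and dimension $n$ is denoted by $\CC^{[m,n]}$. For $p=(i_2,\ldots,i_m)\in N^d$ we abbreviate
\[
a_{ip}=a_{ii_2\cdots i_m},\qquad x^p=x_{i_2}\cdots x_{i_m},\qquad [p]=\{i_2,\ldots,i_m\}.
\]
The entries $a_{ip}$ with $i$ fixed form row $i$ of $\A$, and $(\A x^{m-1})_i=\sum_p a_{ip}x^p$. A null vector of $\A$ is a nonzero $x\in\CC^n$ with $\A x^{m-1}=0$. Let $\I$ be the tensor with diagonal entries $1$ and all other entries $0$. Following Qi \cite{Qi} (see also Lim \cite{Lim}), $z$ is an eigenvalue of $\A$ if $\A-z\I$ has a null vector, and $\sigma(\A)$ is the set of eigenvalues. The determinant $\det(\A)$ is a homogeneous polynomial in the entries, with integer coefficients and of degree
\[
\nu=n(m-1)^{n-1},
\]
which vanishes exactly when $\A$ has a null vector. Counted with multiplicity, $\A$ has $\nu$ eigenvalues \cite{Hu,Qi}.

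Many inclusion sets for $\sigma(\A)$ use only the diagonal entries and the moduli of the other entries. Examples are the Ger\v{s}gorin set \cite{Qi}, the Brauer-type set \cite{LLK} and the minimal Ger\v{s}gorin set \cite{LL}. Li, Li, Liu and Li \cite{Source} removed certain regions from the pieces of the first two and obtained smaller inclusion sets $\Omega(\A)$ and $\Theta(\A)$. They proposed looking for such regions in other inclusion sets as well. Related results for matrices are in \cite{CMP,Me}. Any inclusion set built from these data must contain
\[
\Sigma(\A)=\bigcup\bigl\{\sigma(\B):\ \B\in\CC^{[m,n]},\ b_{i\cdots i}=a_{i\cdots i},\ |b_{ip}|=|a_{ip}|\ \text{for all } i,p\bigr\}.
\]
Two questions therefore lie behind this work. Which exclusion sets have to be removed from the plane to arrive at $\Sigma(\A)$? How many of them can one tensor have?

For matrices, the first question was answered in 1966 by Camion and Hoffman \cite{CH} and by Levinger and Varga \cite{LV}. There is one exclusion set for each of the $n!$ permutations, namely the complement of a permuted minimal Ger\v{s}gorin set. Most of these exclusion sets are empty. An elementary argument leaves at most $2^n-n$ of them (see Remark \ref{rmk:count}, and compare \cite{En,Va}), but we know of no earlier polynomial bound. For $m\ge3$, Li and Li \cite{LL} related $\Sigma(\A)$ to the boundary of the minimal Ger\v{s}gorin set. Permutations no longer suffice to describe $\Sigma(\A)$ in this case (Remark \ref{rmk:ex}).

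We treat both questions for every order. In Section 2, permutations are replaced by certain sets of index patterns, called circuits. This gives a Camion--Hoffman theorem for tensors and an exact finite list of exclusion sets. In Section 3 we prove that at most $640\nu^2$ sets on the list are nonempty. In Section 4 we construct matrices with about $n^2/4$ nonempty exclusion sets and, for $m,n\ge3$, tensors with at least $\nu^2/(16d^4n^3)$. Thus the exponent $2$ is the correct one for each fixed order.

\section{Exclusion sets for the smallest inclusion set}

Call $\A$ \emph{regular} if $\det(\B)\ne0$ whenever $|b_{ip}|=|a_{ip}|$ for all $i,p$. Multiplying a row by a number of modulus one does not change the null vectors. Hence
\begin{equation}\label{eq:reg}
z\notin\Sigma(\A)\quad\Longleftrightarrow\quad \A-z\I\ \text{is regular}.
\end{equation}
Regular matrices are characterized as follows.

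\begin{thm}[Camion and Hoffman \cite{CH}]\label{thm:CH}
A complex $n\times n$ matrix $A$ is regular if and only if there are a permutation $\pi$ and a vector $x>0$ such that
$|a_{i\pi(i)}|x_{\pi(i)}>\sum_{j\ne\pi(i)}|a_{ij}|x_j$ for all $i\in N$.
\end{thm}

For a tensor $\A$ and $x\ge0$, put
\[
h_{ip}(x)=|a_{ip}|x^p-\sum_{q\ne p}|a_{iq}|x^q .
\]
We say that $p$ \emph{dominates} row $i$ at $x$ if $h_{ip}(x)>0$. This is the lopsidedness condition of amoeba theory \cite{Pu}. In that language, a tensor without zero entries is regular when the logarithms of its moduli lie outside the amoeba of the determinant. Amoebas of this kind are studied in \cite{PST}. We need only the following standard observation.

\begin{lem}\label{lem:poly}
$\A$ is regular if and only if for every nonzero $x\ge0$ there are $i$ and $p$ with $h_{ip}(x)>0$.
\end{lem}

\begin{proof}
Finitely many nonnegative numbers are the moduli of complex numbers with sum zero exactly when none of them exceeds the sum of the others. Apply this to the numbers $|a_{ip}||x|^p$ in each row, noting that the arguments of different entries can be chosen independently.
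\end{proof}

Lemma \ref{lem:poly} imposes a condition at every $x$, whereas Theorem \ref{thm:CH} asks for a single vector. The next definition leads to a finite certificate for tensors.

\begin{definition}
A \emph{pattern} is a tuple $\tau=(p_1,\ldots,p_n)$ of elements of $N^d$ with $[p_1]\cup\cdots\cup[p_n]=N$. A real function $w$ on the set of patterns is \emph{balanced} if
\begin{equation}\label{eq:bal}
\sum_{p\in N^d}w(p_1,\ldots,p_{i-1},p,p_{i+1},\ldots,p_n)=0
\end{equation}
for every $i$ and every $(p_k)_{k\neq i}$ with $\bigcup_{k\ne i}[p_k]=N$. A \emph{circuit} is a set of patterns that is minimal among the supports of nonzero balanced functions.

The pattern $\tau$ is \emph{dominant} for $\A$ if there is an $x>0$ with
\[
h^\tau(x):=\bigl(h_{1p_1}(x),\ldots,h_{np_n}(x)\bigr)>0 .
\]
A circuit is dominant for $\A$ if each of its patterns is. The vector $x$ may depend on the pattern.
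\end{definition}

Circuits depend only on $m$ and $n$. Dominance of a pattern is a convex feasibility problem in the variables $\log x_j$.

We shall also use the Brouwer degree. Call a continuous map $H:\RR^n_+\to\RR^n$, positively homogeneous of degree $d$, \emph{admissible} if $H(x)\ne0$ for $x\ne0$ and $H(x)$ has a nonpositive coordinate whenever $x$ has a zero coordinate. The solutions of $H(x)=\mathbf1=(1,\ldots,1)$ then form a compact subset of the open orthant. Let $\deg H$ be the Brouwer degree of $H$ at $\mathbf1$ on $\{x>0:\|x\|<R\}$, for large $R$. It is invariant under homotopies through admissible maps.

If $\A$ is regular, then $h^\tau$ is admissible for every pattern $\tau$. Indeed, at $x\neq0$ some $p$ dominates some row $i$, and $h_{ip_i}(x)$ is positive if $p=p_i$ and negative otherwise. If $x_j=0$, then $h_{ip_i}(x)\le0$ for any $i$ with $j\in[p_i]$.

\begin{thm}\label{thm:main}
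A tensor $\A\in\CC^{[m,n]}$ is regular if and only if some circuit is dominant for $\A$. In that case the dominant circuit is unique, and it is the support of the balanced function
\[
w_\A(\tau)=\deg h^\tau .
\]
\end{thm}

\begin{proof}
Let $W$ be the space of balanced functions supported on dominant patterns. It suffices to show that $W=0$ if $\A$ is not regular, and that $W$ has dimension one and is spanned by $w_\A$ if $\A$ is regular.

\emph{Step 1: an open cover.} Let $X=\RR^n\setminus\{0\}$. For $i\in N$, $p\in N^d$ and $\varepsilon\in\{\pm1\}^{[p]}$, define the open cone
\[
U(i,p,\varepsilon)=\{x\in X:\ h_{ip}(|x|)>0,\ \operatorname{sgn}x_j=\varepsilon_j\ \text{for } j\in[p]\},
\]
and let $U$ be the union of these cones. The inequality $h_{ip}(|x|)>0$ forces $x_j\ne0$ for $j\in[p]$. So, by Lemma \ref{lem:poly}, $\A$ is regular exactly when $U=X$.

Cones with the same $i$ and different $(p,\varepsilon)$ are disjoint. Consider a nonempty intersection of cones $U(i,p_i,\varepsilon^{(i)})$, $i\in I$, and let $J=\bigcup_{i\in I}[p_i]$. Shrinking the coordinates outside $J$ does not decrease any $h_{ip_i}(|x|)$ with $i\in I$. Hence the intersection deformation retracts onto its part where those coordinates vanish. On that part the signs are fixed. In the variables $\log|x_j|$, $j\in J$, each inequality
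\[
\sum_{q\ne p_i,\ [q]\subseteq J}|a_{iq}|\,\frac{|x|^q}{|x|^{p_i}}<|a_{ip_i}|
\]
defines a convex set. Thus every nonempty intersection is contractible.

Let $K$ be the nerve of this cover of $U$. Its simplices are the sets of triples $(i,p,\varepsilon)$ whose cones have a common point. Define $\psi:U\to K$ by taking barycentric coordinates proportional to the continuous functions that equal $h_{ip}(|x|)$ on $U(i,p,\varepsilon)$ and $0$ elsewhere. The nerve theorem \cite[Section 4.G]{Ha} states that, for an open cover of a paracompact space whose nonempty finite intersections are contractible, such a map to the nerve is a homotopy equivalence.

Since $\dim K\le n-1$, the space of real $(n-1)$-cycles of $K$ is isomorphic to $H_{n-1}(U;\RR)$. The cone $U$ deformation retracts onto an open subset of the sphere $S^{n-1}$, and a proper open subset has no homology in degree $n-1$ \cite[Proposition 3.29]{Ha}. So the space of $(n-1)$-cycles has dimension one if $\A$ is regular, and is zero otherwise.

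\emph{Step 2: balanced functions give cycles.} An $(n-1)$-simplex of $K$ has one vertex for each row, and we orient it by the order of the rows. A dominant pattern $\tau$ and a vector $\varepsilon\in\{\pm1\}^n$ give such a simplex $\langle\tau,\varepsilon\rangle$, with vertices $(i,p_i,\varepsilon|_{[p_i]})$. Different pairs give different simplices. For $w$ supported on dominant patterns, put
\[
\widehat w=\sum_{\tau}\sum_{\varepsilon}\varepsilon_1\cdots\varepsilon_n\,w(\tau)\,\langle\tau,\varepsilon\rangle .
\]
Take a face with vertices $(k,p_k,\eta|_{[p_k]})$, $k\ne i$, where $\eta$ is a sign vector on $J=\bigcup_{k\ne i}[p_k]$. Its coefficient in $\partial\widehat w$ is
\[
(-1)^{i-1}\Bigl(\sum_{\varepsilon|_J=\eta}\varepsilon_1\cdots\varepsilon_n\Bigr)\sum_p w(p_1,\ldots,p_{i-1},p,p_{i+1},\ldots,p_n),
\]
where $p$ runs over the choices that produce a pattern. The sum in parentheses is $0$ if $J\ne N$ and $\pm1$ if $J=N$. Hence $\widehat w$ is a cycle if and only if (\ref{eq:bal}) holds. By Step 1, $\dim W\le1$, and $W=0$ if $\A$ is not regular.

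\emph{Step 3: the regular case.} Now $U=X$. Let $\zeta\ne0$ be the image under $\psi$ of the fundamental class of $S^{n-1}$, regarded as a cycle of $K$. The reflection $x_j\mapsto-x_j$ acts on $X$ and on $K$, commutes with $\psi$, and preserves the order of the rows. It reverses the fundamental class, so it sends $\zeta$ to $-\zeta$. A simplex with $j\notin\bigcup_i[p_i]$ is fixed by this reflection, and therefore has coefficient zero in $\zeta$. All other $(n-1)$-simplices have the form $\langle\tau,\varepsilon\rangle$. The same symmetry shows that $\zeta=\widehat w$, where $w(\tau)$ is the coefficient of $\langle\tau,\mathbf1\rangle$. By Step 2, $w$ spans $W$.

This coefficient is the degree of $\psi|_{S^{n-1}}$ over the barycenter of $\langle\tau,\mathbf1\rangle$. The preimage in $X$ of the open simplex is the cone $\{x>0:h^\tau(x)>0\}$, and there $\psi=h^\tau/\sum_ih_{ip_i}$. On this cone $h^\tau$ acts as $\psi$ on directions and is increasing along rays. So, with a suitable orientation of $S^{n-1}$, we have $w(\tau)=\deg h^\tau$ for all dominant $\tau$. Both sides vanish when $\tau$ is not dominant. Thus $w=w_\A$.
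\end{proof}

For a circuit $C$, define the \emph{exclusion set}
\[
E_C(\A)=\bigcap_{\tau\in C}\{z\in\CC:\ \tau\ \text{is dominant for}\ \A-z\I\}.
\]

\begin{thm}\label{thm:exact}
Let $\A\in\CC^{[m,n]}$. The sets $E_C(\A)$ are open and pairwise disjoint, and
\[
\sigma(\A)\subseteq\Sigma(\A)=\CC\setminus\bigcup_C E_C(\A).
\]
Furthermore, $\Sigma(\A)\subseteq\Omega(\A)\cap\Theta(\A)$.
\end{thm}

\begin{proof}
The sets are open because the defining inequalities are strict. Disjointness and the formula follow from (\ref{eq:reg}) and Theorem \ref{thm:main}. The inclusion sets $\Omega$ and $\Theta$ of \cite{Source} are the same for all tensors $\B$ in the definition of $\Sigma(\A)$, which gives the last assertion.
\end{proof}

When $m=2$, the patterns are the permutations and condition (\ref{eq:bal}) is void. Each circuit is then a single permutation, and we recover Theorem \ref{thm:CH} and the theorem of Levinger and Varga \cite{LV}. For every $m$, a permutation $\pi$ gives the one-element circuit with $p_i=(\pi(i),\ldots,\pi(i))$. Larger circuits are needed when $m\ge3$.

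\begin{rmk}\label{rmk:ex}
Let $\A\in\CC^{[3,2]}$ have the entries
\[
a_{112}=5,\quad a_{122}=1,\quad a_{211}=1,\quad a_{212}=7,
\]
and zeros elsewhere. The patterns $(11,12)$ and $(22,12)$, with weights $1$ and $-1$, form a circuit $C$. Testing the first at $x=(6,1)$ and the second at $x=(1,6)$ gives
\[
\{z:\ 31/36<|z|<41/36\}\subseteq E_C(\A).
\]
By disjointness, no permutation excludes a point of this annulus. The regions removed in \cite{Source} are all empty for this tensor, and both $\Omega(\A)$ and $\Theta(\A)$ contain the whole disk $|z|\le5$.
\end{rmk}

\section{An upper bound for the number of exclusion sets}

Let $\kappa(\A)$ be the number of circuits $C$ with $E_C(\A)\ne\emptyset$. Since the exclusion sets are disjoint, these are exactly the circuits that cannot be omitted from Theorem \ref{thm:exact}.

\begin{thm}\label{thm:upper}
Let $\A\in\CC^{[m,n]}$. Then $\kappa(\A)\le640\nu^2$.
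\end{thm}

We first find algebraic curves of degree at most $2\nu$ that a path between two exclusion sets must meet often on average. We then bound the number of regions that can be separated in this sense. Identify $\CC$ with $\RR^2$. Given a list $f_1,\ldots,f_s$ of nonzero real polynomials in two variables, put
\[
\ell(Y)=\frac1s\sum_{t=1}^s\#\{y\in Y: f_t(y)=0\}\in[0,\infty],\qquad Y\subseteq\RR^2 .
\]
The list \emph{separates} the nonempty open sets $V_1,\ldots,V_\kappa$ if there is a finite set $F$ such that $\ell(\gamma)\ge1/2$ for the image $\gamma$ of every path in $\RR^2\setminus F$ from $V_k$ to $V_l$, $k\ne l$.

\begin{lem}\label{lem:sep}
Let $\A\in\CC^{[m,n]}$ and $\kappa=\kappa(\A)$. Some list of nonzero real polynomials of degree at most $2\nu$ separates $\kappa$ nonempty open sets.
\end{lem}

\begin{proof}
Choose $z_k\in E_{C_k}(\A)$, where $C_1,\ldots,C_\kappa$ are distinct circuits.

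\emph{Step 1: squaring the moduli.} For a tensor $u$ with positive entries, let $\B(z)$ have the entries
\[
b_{ip}(z)=|(\A-z\I)_{ip}|^2+u_{ip}.
\]
They are real polynomials of degree at most two in $\operatorname{Re}z$ and $\operatorname{Im}z$. If one nonnegative number exceeds the sum of several others, the same holds for their squares. So a pattern that is dominant at $x$ remains dominant, at $(x_1^2,\ldots,x_n^2)$, when the moduli of all entries are squared. Consequently, if $u$ is small, $C_k$ is dominant for $\B(z)$ for all $z$ in a neighborhood $V_k$ of $z_k$. By Theorem \ref{thm:main},
\begin{equation}\label{eq:supp}
\B(z)\ \text{is regular and}\ \operatorname{supp}w_{\B(z)}=C_k\qquad(z\in V_k).
\end{equation}
For each tensor $\Sg=(s_{ip})$ with entries $\pm1$, put
\[
f_\Sg(z)=\det(\Sg\circ\B(z)),
\]
where $\circ$ is the entrywise product. These real polynomials have degree at most $2\nu$, and they are nonzero by (\ref{eq:supp}). They form our list.

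\emph{Step 2: the exceptional set.} Let $Z\subseteq\CC^{[m,n]}$ be the Zariski closure of the set of tensors that have two nonproportional null vectors, or a null vector with a zero coordinate. Two distinct projective points impose $2n$ independent linear conditions on a tensor and vary in dimension $2n-2$. A point on a coordinate hyperplane imposes $n$ conditions and varies in dimension $n-2$. Hence $\dim Z\le n^m-2$.

Let $\operatorname{Re}z$, $\operatorname{Im}z$ and $u$ take complex values. For fixed $\Sg$, the condition $\Sg\circ\B(z)\in Z$ defines a variety isomorphic to $\CC^2\times Z$, of dimension at most $n^m$. Its projection to $u$ therefore has finite fibers outside a proper algebraic subset. Choose the small positive tensor $u$ outside these subsets, for all $\Sg$. Then
\[
F=\{z\in\CC:\ \Sg\circ\B(z)\in Z\ \text{for some}\ \Sg\}
\]
is finite.

\emph{Step 3: positive null vectors along a path.} Let $\gamma$ be a path avoiding $F$ from $z\in V_k$ to $z'\in V_l$, $k\ne l$. By (\ref{eq:supp}), there is a pattern $\tau=(p_1,\ldots,p_n)$ with
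\begin{equation}\label{eq:diff}
w_{\B(z)}(\tau)\ne w_{\B(z')}(\tau).
\end{equation}
Fix the signs $s_{iq}$ with $q\ne p_i$ arbitrarily. For $y\in\gamma$ and $x\ge0$, define
\[
H^y_i(x)=b_{ip_i}(y)x^{p_i}-\Bigl|\sum_{q\ne p_i}s_{iq}b_{iq}(y)x^q\Bigr|,\qquad i\in N,
\]
and compare $H^y$ with the map $h^\tau$ of the tensor $\B(y)$.

If $x$ has a zero coordinate, then $x^{p_i}=0$ for some $i$, and the $i$th coordinates of both maps are nonpositive. If $y$ is $z$ or $z'$ and $x\ne0$, then some $p$ dominates some row $i$ of $\B(y)$ at $x$. The $i$th coordinates of both maps are then positive if $p=p_i$, and both are negative otherwise. At the two endpoints, the linear homotopy between $H^y$ and $h^\tau$ is therefore admissible. So (\ref{eq:diff}) gives $\deg H^z\ne\deg H^{z'}$.

It follows that some $H^y$ is not admissible, which means that $H^y(x)=0$ for some $y\in\gamma$ and some nonzero $x\ge0$. For a suitable choice of the remaining $n$ signs $s_{ip_i}$, this $x$ is a null vector of $\Sg\circ\B(y)$. Since $y\notin F$, we have $x>0$. The other signs were arbitrary. Thus, for at least a fraction $2^{-n}$ of all $\Sg$, the tensor $\Sg\circ\B(y)$ has a positive null vector at some $y\in\gamma$.

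\emph{Step 4: summing over orthants.} For $\varepsilon\in\{\pm1\}^n$, the substitution $s_{ip}\mapsto\varepsilon^ps_{ip}$ permutes the sign tensors. So the conclusion of Step 3 also holds for the open orthant with signs $\varepsilon$. Consider the $2^{n-1}$ orthants with $\varepsilon_1=1$. Vectors in two of them are never proportional. Since $\gamma$ avoids $F$, for fixed $\Sg$ different orthants give different zeros of $f_\Sg$ on $\gamma$. Hence $\ell(\gamma)\ge2^{n-1}\cdot2^{-n}=1/2$.
\end{proof}

The next lemma adapts to algebraic curves the packing argument that Welzl \cite{We} used for the crossing distance in arrangements of lines.

\begin{lem}\label{lem:pack}
If nonzero real polynomials $f_1,\ldots,f_s$ of degree at most $D$, where $D\geq1$, separate nonempty open sets $V_1,\ldots,V_\kappa$, then $\kappa\le160D^2$.
\end{lem}

\begin{proof}
Rotate the coordinates $(\xi,\eta)$ so that the degree of each $f_t$ in $\eta$ equals its total degree. Then every level curve of a nonconstant $f_t$ meets each vertical line in at most $D$ points, and is bounded over bounded intervals of $\xi$.

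Choose $P_k\in V_k$ so that no $f_t$ vanishes at $P_k$ and the vertical line through $P_k$ misses $F$. The upward rays from two of these points can be joined by a horizontal segment so high that it misses $F$ and all zeros of the $f_t$. By separation, at most one ray has $\ell<1/8$. On each of the other rays, let $Q_k$ be the first point with $\ell([P_k,Q_k])\ge1/8$. Then
\begin{equation}\label{eq:vert}
\ell([P_k,Q_k))<1/8,
\end{equation}
and there are at least $s/8$ pairs $(t,Q)$ with $Q\in(P_k,Q_k]$ and $f_t(Q)=0$.

For nonconstant $f_t$, put $L_t=\{f_t=\delta\}\cup\{f_t=-\delta\}$. If $\delta>0$ is small, each pair $(t,Q)$ gives a point of $L_t\cap[P_k,Q_k)$ just below $Q$, at which neither $\partial_\eta f_t$ nor any $f_r$ vanishes. Call it a \emph{starting point} on $L_t$. For fixed $k$ and $t$, different $Q$ give different starting points.

By avoiding finitely many values of $\delta$, we may also assume that each $L_t$ is smooth and misses $F$, and that $f_t\pm\delta$ has no common factor with $\partial_\eta f_t$ or with any $f_r$. (A polynomial has finitely many critical values, and an irreducible polynomial divides $f_t-c$ for at most one $c$.) B\'ezout's theorem then gives
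\begin{equation}\label{eq:bez}
\ell(L_t)\le2D^2,
\end{equation}
and shows that $\partial_\eta f_t$ vanishes at no more than $2D(D-1)$ points of $L_t$. Removing these points cuts $L_t$ into arcs, each the graph of a function of $\xi$. At most $2D$ arcs extend to $\xi=+\infty$. Every other arc ends on the right at a removed point, and by smoothness at most two arcs end at each such point. So $L_t$ has at most $4D^2-2D$ arcs.

From each starting point $R$ on $L_t$, walk to the right along its arc. Stop at the first point $R'$ for which the subarc $[R,R']$ has $\ell\ge1/8$. If there is no such point, continue to the end of the arc. In both cases the part covered before the end of the walk has $\ell<1/8$.

We claim that the walks on a fixed $L_t$ have pairwise disjoint interiors. Two walks coming from the same $P_k$ start at different points with the same abscissa, so they lie on different arcs. If the interiors of walks coming from $P_k$ and $P_l$, $k\ne l$, had a common point, then by (\ref{eq:vert}) two vertical segments and two subarcs would join $P_k$ to $P_l$ with $\ell<4/8$. This path avoids $F$, which contradicts separation.

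Hence each arc carries at most one walk that runs to its end. The other walks give pairwise disjoint subarcs $(R,R']$ with $\ell\ge1/8$, and by (\ref{eq:bez}) there are at most $16D^2$ of these on $L_t$. Counting all walks, we obtain
\[
(\kappa-1)\frac s8\le s\,(20D^2-2D),
\]
and so $\kappa\le160D^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:pack}, with $D=2\nu$, to the list given by Lemma \ref{lem:sep}.
\end{proof}

For $m=2$ we have $\nu=n$, which gives the following sharpening of the Levinger--Varga theorem.

\begin{corollary}
Let $A$ be a complex $n\times n$ matrix. At most $640n^2$ permutations $\pi$ have $E_{\{\pi\}}(A)\ne\emptyset$. Thus $\Sigma(A)$ is the intersection of at most $640n^2$ permuted minimal Ger\v{s}gorin sets $\CC\setminus E_{\{\pi\}}(A)$, and all the others are the whole plane.
\end{corollary}

\begin{rmk}\label{rmk:count}
A permutation that is dominant for $A-zI$ is the unique maximizer of $\prod_i|(A-zI)_{i\pi(i)}|$. Among permutations with the same fixed points, the comparison does not involve $z$. So the permutations with nonempty exclusion sets have distinct sets of fixed points. This is the bound $2^n-n$ mentioned in the introduction.
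\end{rmk}

\section{Tensors with many exclusion sets}

We now show that the exponent in Theorem \ref{thm:upper} cannot be lowered for any fixed order.

\begin{thm}\label{thm:lower}
{\rm(a)} For every $n\ge2$ there is an $n\times n$ matrix $A$ with $\kappa(A)\ge k^2-k+2$, where $k=\lfloor n/2\rfloor$.

{\rm(b)} For all $m,n\ge3$ there is $\A\in\CC^{[m,n]}$ with $\kappa(\A)\ge\nu^2/(16d^4n^3)$.
\end{thm}

\begin{proof}
(a) Let $\omega_1,\ldots,\omega_k$ be the $k$th roots of unity in cyclic order, and let $\rho>0$. Take $A$ block diagonal with the blocks
\[
\begin{pmatrix}\rho\omega_j&1\\1&\rho\omega_j\end{pmatrix},\qquad j=1,\ldots,k,
\]
and a $1\times1$ zero block if $n$ is odd. Suppose that $z\ne0$ and $|z-\rho\omega_j|\ne1$ for all $j$. The permutation that transposes exactly the blocks with $|z-\rho\omega_j|<1$ is then dominant for $A-zI$, with $x=\mathbf1$.

There are $k^2-k+2$ sets $J$ of cyclically consecutive indices, including the empty and the full set. For each of them there are $v\in\CC$, $|v|=1$, and $c\in\RR$ such that $\operatorname{Re}(\bar v\omega_j)$ is greater than $c$ for $j\in J$ and less than $c$ otherwise. At $z=(1+\rho c)v$,
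\[
|z-\rho\omega_j|^2=1+2\rho\bigl(c-\operatorname{Re}(\bar v\omega_j)\bigr)+O(\rho^2).
\]
So for small $\rho$ every such $J$ occurs as the set of transposed blocks.

(b) Read indices modulo $n$. For each $j$ and each $l=0,\ldots,d$, fix one position in row $j$ whose monomial is $x_j^lx_{j+1}^{d-l}$. The position with $l=d$ is the diagonal one. Call a tensor \emph{cyclic} if its entries in these positions have moduli $c_{jl}>0$ and all its other entries vanish. For such a tensor put
\[
t_{jl}=\frac{c_{j,l-1}}{c_{jl}}\quad(1\le l\le d),\qquad
\Pi_e=\prod_{j=1}^nt_{je_j}\quad\bigl(e\in\{1,\ldots,d\}^n\bigr).
\]
At $x>0$, the ratio of term $l$ to term $l-1$ in row $j$ is $r_j/t_{jl}$, where $r_j=x_j/x_{j+1}$. We need two facts.

\emph{Fact 1. If two cyclic tensors both satisfy $t_{j1}\le\cdots\le t_{jd}$ for all $j$ and have the same dominant circuit, then each $\log\Pi_e$ has the same sign for both.}

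Let their moduli be $c$ and $c'$. Suppose that a pattern is dominant for $c$ at $x$ and for $c'$ at $x'$. By H\"older's inequality it is dominant for the entrywise mean $c^{1-\alpha}(c')^{\alpha}$ at $x^{1-\alpha}(x')^\alpha$, for $0\le\alpha\le1$. By Theorem \ref{thm:main}, all these means are regular. They are cyclic, and their ratios $t_{jl}$ are nondecreasing in $l$. If one of them had $\Pi_e=1$, we could choose $x>0$ with $r_j=t_{je_j}$ for all $j$. The largest term of each row would then occur twice, contrary to Lemma \ref{lem:poly}. Fact 1 follows by continuity in $\alpha$.

\emph{Fact 2. Let a cyclic tensor depend on a parameter $T\to\infty$. If $t_{j,l+1}/t_{jl}\to\infty$ for all $j$ and $l<d$, and $\liminf|\log\Pi_e|>0$ for all $e$, then it is regular for large $T$.}

Otherwise, along a sequence $T\to\infty$, there is a nonzero $x\ge0$ at which no row is dominated. If exactly one of $x_j,x_{j+1}$ vanished, row $j$ would have a single nonzero term. Hence $x>0$. Choose $e_j$ so that $\log t_{je_j}$ is nearest to $\log r_j$, and pass to a subsequence on which $e$ is constant. In row $j$, the terms other than $e_j-1$ and $e_j$ are negligible compared with the larger of these two. Since no term dominates, $r_j/t_{je_j}\to1$. But $\prod_jr_j=1$, so $\Pi_e\to1$, a contradiction.

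We turn to the construction. Let $g$ be the most frequent value of $e_3+\cdots+e_n$ on $\{1,\ldots,d\}^{n-2}$, and let $G$ be the set where it is taken. Under the uniform distribution this sum has standard deviation at most $d\sqrt n/2$. By Chebyshev's inequality, at least three quarters of the mass lies on at most $3d\sqrt n$ values. Thus
\begin{equation}\label{eq:G}
|G|\ge\frac{d^{n-2}}{4d\sqrt n}.
\end{equation}
The numbers $\theta(e)=\exp\bigl(\sum_{j\ge3}e_jd^{-j}\bigr)$ lie in $(1,2)$, and they are distinct for distinct $(e_3,\ldots,e_n)$.

Define a nonnegative tensor $\A$, supported on the positions fixed above, as follows. For $j\ge3$, the diagonal entry is $T$, and the other entries are determined by
\[
t_{jl}=T^{\,l-(g+1)/(n-2)}\exp(l\,d^{-j}),\qquad 1\le l\le d .
\]
Rows $1$ and $2$ have the diagonal entries $a_1=0$ and $a_2=2$. Their other entries are determined by $c_{j,d-1}=T$ and $t_{jl}=T^{\,l-d+1}$ for $l<d$.

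Fix $z\ne0,2$. For large $T$ the tensor $\A-z\I$ is cyclic. It has $t_{jd}=T/|z-a_j|$ for $j=1,2$, all its ratios $t_{j,l+1}/t_{jl}$ tend to infinity, and
\begin{equation}\label{eq:Pi}
\Pi_e=(1+o(1))\,T^{\,e_1+\cdots+e_n-(2d-1+g)}\,\frac{\theta(e)}{\prod_{j\le2,\ e_j=d}|z-a_j|}.
\end{equation}
In particular, if $(e_3,\ldots,e_n)\in G$, then $\Pi_e$ tends to $\theta(e)/|z|$ for $(e_1,e_2)=(d,d-1)$, and to $\theta(e)/|z-2|$ for $(e_1,e_2)=(d-1,d)$.

The values of $\theta$ on $G$ cut $(1,2)$ into $|G|+1$ open intervals. For each ordered pair $I,I'$ of these intervals, the open set
\[
\{z:\ |z|\in I,\ |z-2|\in I'\}
\]
is nonempty. Choose in it a point at which the fraction in (\ref{eq:Pi}) differs from $1$ for every $e$. Since $\theta>1$, this only requires avoiding finitely many curves.

For large $T$, Fact 2 shows that all $(|G|+1)^2$ chosen points lie outside $\Sigma(\A)$. Any two of them give opposite signs to some $\log\Pi_e$, so by Fact 1 they lie in different exclusion sets. By (\ref{eq:G}),
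\[
\kappa(\A)\ge|G|^2\ge\frac{d^{2n-6}}{16n}=\frac{\nu^2}{16d^4n^3}.\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the following growth rates.

\begin{corollary}
As $n\to\infty$, the maximum of $\kappa$ over complex $n\times n$ matrices has exact order $n^2$. For each fixed $m\ge3$, its maximum over $\CC^{[m,n]}$ is $(m-1)^{2n+O(\log n)}$.
\end{corollary}

\section{Conclusions}

Every point that can be excluded from the spectrum of a complex tensor on the basis of its diagonal and the moduli of its other entries lies in exactly one of the sets $E_C(\A)$. Removing these sets from any inclusion set built from those data leaves exactly $\Sigma(\A)$, which completes for such sets the search proposed in \cite{Source}. The number of nonempty exclusion sets is at most quadratic in the number of eigenvalues, and the exponent is optimal for each fixed order.

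Two questions remain. For fixed $m\ge3$, our upper and lower bounds differ by a factor of order $n^3$. Also, an exclusion set need not be connected, and Theorem \ref{thm:upper} does not bound the number of connected components of $\CC\setminus\Sigma(\A)$.

\begin{thebibliography}{99}

\bibitem{CH} P. Camion, A.J. Hoffman, On the nonsingularity of complex matrices, Pacific J. Math. 17 (1966) 211--214.

\bibitem{CMP} L. Cvetkovi\'c, C. Michailidou, I. Prodanovi\'c, Improved inclusion-exclusion eigenvalue localization sets for matrices and matrix polynomials, arXiv:2609.06538.

\bibitem{En} G.M. Engel, Regular equimodular sets of matrices for generalized matrix functions, Linear Algebra Appl. 7 (1973) 243--274.

\bibitem{Ha} A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.

\bibitem{Hu} S. Hu, Z.-H. Huang, C. Ling, L. Qi, On determinants and eigenvalue theory of tensors, J. Symbolic Comput. 50 (2013) 508--531.

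\bibitem{LV} B.W. Levinger, R.S. Varga, Minimal Gerschgorin sets II, Pacific J. Math. 17 (1966) 199--210.

\bibitem{Source} C. Li, S. Li, Q. Liu, Y. Li, Exclusion sets in eigenvalue inclusion sets for tensors, arXiv:1706.00944.

\bibitem{LL} C. Li, Y. Li, Minimal Ger\v{s}gorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471.

\bibitem{LLK} C. Li, Y. Li, X. Kong, New eigenvalue inclusion sets for tensors, Numer. Linear Algebra Appl. 21 (2014) 39--50.

\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in: Proc. IEEE CAMSAP, 2005, pp. 129--132.

\bibitem{Me} A. Melman, Gershgorin disk fragments, Math. Mag. 83 (2010) 123--129.

\bibitem{PST} M. Passare, T. Sadykov, A. Tsikh, Singularities of hypergeometric functions in several variables, Compos. Math. 141 (2005) 787--810.

\bibitem{Pu} K. Purbhoo, A Nullstellensatz for amoebas, Duke Math. J. 141 (2008) 407--445.

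\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005) 1302--1324.

\bibitem{Va} R.S. Varga, Ger\v{s}gorin and His Circles, Springer, 2004.

\bibitem{We} E. Welzl, On spanning trees with low crossing numbers, in: Data Structures and Efficient Algorithms, Lecture Notes in Comput. Sci. 594, Springer, 1992, pp. 233--249.

\end{thebibliography}

\end{document}
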